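# The Complexity of Reasoning with Approximate Cardinality Restrictions and Nominals

Claude

*Autonomous unpublished manuscript*

## Abstract

Adding cardinality restrictions or nominals to the Description Logic $\mathcal{ALCQI}$ raises the complexity of TBox consistency from ExpTime to NExpTime. We ask how exact the restrictions must be for this to happen. The task is to distinguish consistent TBoxes of size $n$ from those that remain inconsistent when every at-most cardinality restriction may be exceeded by a factor $g(n)$. For $g(n)=2^{n^{1-\varepsilon}}$, this problem is NExpTime-complete, even with a single nominal. For $g(n)=2^{cn}$, with $c$ a suitable constant, it belongs to coNExpTime, and hence is not NExpTime-hard unless NExpTime = coNExpTime. It nevertheless remains at least as hard as approximating the length of a shortest vector of a succinctly given lattice within an exponential factor. For $g(n)=2^{2^{cn}}$, it is ExpTime-complete. Without inverse roles, and with binary coding of numbers, the problem is NExpTime-complete for $2^{n^{1-\varepsilon}}$ and ExpTime-complete already for $4^n$.

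## 1. Introduction

Description Logics (DLs) offer two ways of counting. A number restriction limits the neighbours of one individual, while a cardinality restriction (Baader et al., 1996) limits the instances of a concept in the whole domain. The following axioms use only the first kind:

$$\texttt{Office}\sqsubseteq(=3\ \texttt{employs}\ \texttt{Clerk}),\qquad \texttt{Desk}\sqsubseteq(=2\ \texttt{seats}\ \texttt{Clerk}),$$
$$\texttt{Clerk}\sqsubseteq(=1\ \texttt{employs}^{-1}\ \texttt{Office})\sqcap(=1\ \texttt{seats}^{-1}\ \texttt{Desk}).$$

They force the number of offices to be even or infinite. Adding the cardinality restrictions $(\geqslant 1\ \texttt{Office})$ and $(\leqslant 1\ \texttt{Office})$ therefore gives an inconsistent TBox. Consistency is restored if the upper bound is doubled, and we say that this TBox has *slack* 2.

Tobies (2000) showed that consistency of $\mathcal{ALCQI}$-TBoxes with cardinality restrictions is NExpTime-complete, whereas general axioms alone lead to ExpTime. He traced the difference to one place in his reduction, where a corner of a torus is required to have at most one instance. This suggests a question. What if the corner may have two instances, or exponentially many? More generally, how hard is it to approximate the slack of a TBox? Figure 1 gives our results.

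| Tolerated factor | $2^{n^{1-\varepsilon}}$ | $2^{cn}$ | $2^{2^{cn}}$ |
|---|---|---|---|
| $\mathcal{ALCQ}$, cardinality restr., binary coding | NExpTime-c. | ExpTime-c. | ExpTime-c. |
| $\mathcal{ALCQI}$, cardinality restr. | NExpTime-c. | in NExpTime and coNExpTime | ExpTime-c. |
| $\mathcal{ALCQIO}$, general axioms | NExpTime-c. | in NExpTime and coNExpTime | ExpTime-c. |

Figure 1: Complexity of approximate consistency, for every $0<\varepsilon<1$ and a suitable constant $c$

The central result is the coNExpTime bound. It says that an inconsistent TBox has a certificate of inconsistency of exponential size, unless an exponential relaxation of its bounds makes it consistent. The first column shows that this factor cannot be lowered to $2^{n^{1-\varepsilon}}$ unless NExpTime = coNExpTime.

Earlier work covers the two ends of this scale. For exact bounds, Pratt-Hartmann (2005) extended membership in NExpTime to binary coding. At the other end, one may demand finiteness without any bound, either of the domain (Lutz et al., 2005; Pratt-Hartmann, 2007) or of selected predicates (Gogacz et al., 2020). One may also admit only cardinality constraints that are preserved under disjoint unions (Baader et al., 2020). The ExpTime bounds in this line of work rest on linear programming, and our last column is obtained by the same method. Manière and Przybyłko (2025) describe the possible cardinalities of a concept and study the data complexity of computing them. To our knowledge, the complexity of the approximation problem has not been considered.

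Section 2 defines the problem. Section 3 proves NExpTime-hardness by a domino reduction that tolerates many copies of a nominal. Section 4 derives the upper bounds, using the flatness theorem from the geometry of numbers. Section 5 relates the middle column to lattice problems in both directions, and Section 6 treats $\mathcal{ALCQ}$.

## 2. The Logic $\mathcal{ALCQI}$ and the Slack of a TBox

**Definition 2.1** *A* role *is a role name $R$ or its inverse $R^{-1}$. $\mathcal{ALCQI}$-concepts are built from concept names by $\neg C$, $C\sqcap D$, and $(\geqslant k\ S\ C)$, where $S$ is a role. In an interpretation $\mathcal I$, the last concept holds at the elements with at least $k$ $S$-successors in $C^{\mathcal I}$. A $T_C$Box is a finite set of* cardinality restrictions *$(\geqslant k\ C)$ and $(\leqslant k\ C)$, which require $\sharp C^{\mathcal I}\ge k$ and $\sharp C^{\mathcal I}\le k$, respectively. It is* consistent *if it has a model. $\mathcal{ALCQ}$ is the fragment without inverse roles.*

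We use the customary abbreviations. In particular, a general axiom $C\sqsubseteq D$ stands for $(\leqslant 0\ C\sqcap\neg D)$, and $C=D$ for two such axioms. The size $|T|$ is the length of $T$ in bits. Numbers are coded in binary, but only Theorem 6.3 depends on this choice. By the Löwenheim–Skolem theorem, we may assume that models are countable. We write $\mathbb N^*=\mathbb N\cup\{\infty\}$.

**Definition 2.2** *For an integer $h\ge1$, let $T^h$ result from $T$ by replacing each cardinality restriction $(\leqslant k\ C)$ with $(\leqslant hk\ C)$. The* slack *$\sigma(T)$ is the least $h$ such that $T^h$ is consistent, or $\infty$ if there is none.*

*For a function $g\ge 1$, $g$-*consistency *is the promise problem whose positive instances are the consistent $T_C$Boxes and whose negative instances are those with $\sigma(T)>g(|T|)$.*

General axioms and number restrictions are not relaxed. A promise problem belongs to a complexity class if some language in the class contains all positive and no negative instances. Hardness refers to polynomial many-one reductions that respect the promise.

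For every $g$, the problem is in NExpTime, because consistency is (Pratt-Hartmann, 2005). It is ExpTime-hard already for $\mathcal{ALC}$, because consistency of general axioms is (Schild, 1991), and a set of general axioms has slack $1$ or $\infty$.

The logic $\mathcal{ALCQIO}$ adds nominals. We treat a nominal $o$ as a concept name subject to $(\geqslant1\ o)$ and $(\leqslant1\ o)$, so that in $T^h$ it has between $1$ and $h$ instances. This translation is linear, and our upper bounds thus cover $\mathcal{ALCQIO}$.

## 3. Consistency up to a Subexponential Factor is NExpTime-complete

### 3.1 Domino Systems

A domino system consists of a finite set $\Theta$ of tiles and relations $H,V\subseteq\Theta^2$. Given a word $w=w_0\dots w_{\nu-1}$ over $\Theta$, a *position* is an element of the torus $\mathbb Z_{2^{\nu+1}}\times\mathbb Z_{2^{\nu+1}}$, and a *fact* is a pair $(p,\theta)$ of a position and a tile. The fact $(p,\theta)$ *clashes* with $(p',\theta')$ if

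- $p'=p+(1,0)$ and $(\theta,\theta')\notin H$, or
- $p'=p+(0,1)$ and $(\theta,\theta')\notin V$, or
- $p=(i,0)$ with $i<\nu$, and $\theta\ne w_i$.

A *tiling* for $w$ is a map $\tau$ from positions to tiles such that no $(p,\tau(p))$ clashes with any $(p',\tau(p'))$.

**Theorem 3.1 ((Tobies, 2000), Corollary 3.3)** For some fixed domino system, deciding whether a given word has a tiling is NExpTime-hard.

### 3.2 Defining Exponentially Many Equations

With several copies of its corner, the torus is no longer determined up to isomorphism. Linear equations between cardinalities do survive, and we base the reduction on them.

**Definition 3.2** *A* succinct system *$\mathcal E$ is given by two Boolean circuits $a,b$ with $2\ell$ inputs each. It has a variable $X_v$ for each $v\in\{0,1\}^\ell$ and, for each $e\in\{0,1\}^\ell$, the equation*

$$\sum_{v:\ a(v,e)=1}X_v=\sum_{v:\ b(v,e)=1}X_v .$$

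*The variable $X_0$ indexed by the zero string is the* root*. By $\mu(\mathcal E)$ we denote the least positive finite value of the root in a solution over $\mathbb N^*$, or $\infty$ if there is none. The size of $\mathcal E$ is $\ell$ plus the number of gates, which have fan-in at most two.*

The $T_C$Box $T_{\mathcal E}$ uses concept names $P_i$ and $E_i$, for $0\le i<\ell$, to label each element with a pair $(v,e)$. Every gate has a concept name, defined by an axiom from those of its inputs. The output gates of $a$ and $b$ are called $A$ and $B$. Let $\mathit{copy}(C,R,D)$ abbreviate the axioms $C\sqsubseteq\forall R.D$ and $\neg C\sqsubseteq\forall R.\neg D$, and let $\oplus$ denote exclusive disjunction. The rest of $T_{\mathcal E}$ is shown in Figure 2.

$$\begin{aligned}
&\top\sqsubseteq(=1\ \mathit{next}\ \top)\sqcap(=1\ \mathit{next}^{-1}\ \top),\qquad K_0=\top,\qquad K_{i+1}=K_i\sqcap E_i,\\
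&\mathit{copy}(P_i,\mathit{next},P_i),\qquad \mathit{copy}(E_i\oplus K_i,\mathit{next},E_i),\\
&A\sqsubseteq(=1\ \mathit{match}\ B),\qquad B\sqsubseteq(=1\ \mathit{match}^{-1}\ A),\qquad \mathit{copy}(E_i,\mathit{match},E_i),\\
&O=\neg P_0\sqcap\neg E_0\sqcap\dots\sqcap\neg P_{\ell-1}\sqcap\neg E_{\ell-1},\qquad(\geqslant1\ O),\qquad(\leqslant1\ O)
\end{aligned}$$

Figure 2: Expressing a succinct system

If $\mathcal E$ has size $m$, then $|T_{\mathcal E}|=O(m\log m)$.

**Lemma 3.3** $\sigma(T_{\mathcal E})=\mu(\mathcal E)$.

**Proof.** In a model of $T_{\mathcal E}^h$, the role *next* is a permutation of the domain that changes the label $(v,e)$ to $(v,e+1\bmod 2^\ell)$. Hence the number of elements labelled $(v,e)$ does not depend on $e$. Call it $X_v$. The restriction of *match* to $A^{\mathcal I}\times B^{\mathcal I}$ is a bijection that preserves $e$, so every equation holds. Moreover, $X_0=\sharp O^{\mathcal I}$ lies between $1$ and $h$.

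Conversely, given a solution with $1\le X_0\le h$, take the elements $(v,e,j)$ with $0\le j<X_v$. Their labels determine all concept names. Let *next* increment $e$. Equation $e$ provides a bijection from the instances of $A$ with second component $e$ to those of $B$, and we let *match* be the union of these bijections. This is a model of $T_{\mathcal E}^h$. ∎

### 3.3 Reducing Domino Problems to Approximate Consistency

The following system is modelled on the relaxations of Sherali and Adams (1990). For a word $w$ of length $\nu$ and a number $k\ge\nu$, the system $\mathcal E(w,k)$ has a variable $X_s$ for each sequence $s$ of at most $k+2$ facts. The root belongs to the empty sequence. The equations are:

1. $X_s=\sum_{\theta\in\Theta}X_{(p,\theta)s}$, for $|s|\le k+1$ and every position $p$;
2. $X_{\alpha\alpha's}=X_{\alpha'\alpha s}$, for $|s|\le k$ and all facts $\alpha,\alpha'$;
3. $X_{\alpha\alpha's}=0$, for $|s|\le k$, whenever $\alpha$ clashes with $\alpha'$.

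We code a sequence by $k+2$ blocks of $O(\nu)$ bits, with the zero block reserved for unused places. An equation is coded by its kind, a sequence, and a position. Malformed variable codes occur in no equation, and malformed equation codes give $0=0$. The circuits check the codes, test two blocks for a clash, and compare blocks, possibly after a shift by one place or a swap of the first two. Thus $\mathcal E(w,k)$ is a succinct system of size $O(k\nu)$.

**Lemma 3.4** If $w$ has a tiling, then $\mu(\mathcal E(w,k))=1$. Otherwise $\mu(\mathcal E(w,k))>2^k$.

**Proof.** Given a tiling, set $X_s=1$ if all facts in $s$ agree with it, and $X_s=0$ otherwise. This is a solution.

Now take a solution whose root lies between $1$ and $2^k$. Let $s$ be a longest sequence such that

$$|s|\le k\quad\text{and}\quad 1\le X_s\le2^{k-|s|}.$$

The empty sequence qualifies, so $s$ exists. By (1), each position $p$ has a tile $\theta$ with $X_{(p,\theta)s}>0$. Suppose it had two. Then $X_s\ge2$, so $|s|<k$, and the smaller of the two values is at most $X_s/2$. This contradicts the choice of $s$. Hence the tile is unique, and we call it $\tau(p)$.

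Let $p,p'$ be positions and $\alpha'=(p',\tau(p'))$. As $X_{\alpha's}>0$, equation (1) yields a tile $\theta$ with $X_{(p,\theta)\alpha's}>0$. By (2), $X_{\alpha'(p,\theta)s}>0$, and by (1), $X_{(p,\theta)s}>0$. Therefore $\theta=\tau(p)$, and by (3), $(p,\tau(p))$ does not clash with $\alpha'$. So $\tau$ is a tiling. ∎

**Theorem 3.5** For every $0<\varepsilon<1$, $2^{n^{1-\varepsilon}}$-consistency of $\mathcal{ALCQI}$-$T_C$Boxes is NExpTime-complete. Hardness holds with unary coding, for TBoxes consisting of general axioms and a single nominal.

**Proof.** Fix an integer $r>2/\varepsilon$, let $k=\nu^r$, and map $w$ to $T=T_{\mathcal E(w,k)}$. Then $|T|=O(\nu^{r+2})$. Since $(r+2)(1-\varepsilon)<r$, we have $|T|^{1-\varepsilon}\le k$ for all but finitely many $w$. The exceptions are mapped to fixed instances of slack $1$ or $\infty$. The claim follows from Theorem 3.1 and Lemmas 3.3 and 3.4. ∎

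## 4. Consistency up to an Exponential Factor is in coNExpTime

### 4.1 Expressing TBoxes Using Linear Constraints

Describing models by linear constraints over $\mathbb N^*$ is an established technique (Pratt-Hartmann, 2005). We need a version that has exponential size and involves no guessing. Such a version exists because we can afford to lose an exponential factor.

Let $T$ have size $n$, and let $M\le2^n$ be the maximum of $1$ and all numbers in $T$. A *type* is a set of subconcepts of $T$ that respects the meaning of $\neg$ and $\sqcap$. A *letter* is a pair $(S,u)$, where $S$ is a role name of $T$ or its inverse and $u$ is a type.

Let $(\geqslant k_i\ S_i\ D_i)$ enumerate the number restrictions in $T$. A *state* is an integer vector $q$ with $0\le q_i\le k_i$. There are at most $2^n$ states. Reading the letter $\lambda=(S,u)$ in state $q$ leads to the state $q\lambda$, obtained by incrementing every $q_i<k_i$ for which $S_i=S$ and $D_i\in u$. A state $q$ *fits* a type $t$ if, for all $i$, we have $q_i=k_i$ iff $(\geqslant k_i\ S_i\ D_i)\in t$.

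**Definition 4.1** *The system $\Sigma_h(T)$ has variables $x_{t,q}$, $y_{t,q,\lambda}$, and $z_{t,q}$, ranging over $\mathbb N^*$. Its* equations *are*

$$\begin{aligned}
x_{t,q}&=\sum_{q',\lambda:\ q'\lambda=q\ne q'}y_{t,q',\lambda}&&\text{for }q\ne0,&&\text{(E1)}\\
x_{t,q}&=z_{t,q}+\sum_{\lambda:\ q\lambda\ne q}y_{t,q,\lambda},&&&&\text{(E2)}\\
z_{t,q}&=0&&\text{if $q$ does not fit $t$},&&\text{(E3)}\\
\sum_q y_{t,q,(R,u)}&=\sum_q y_{u,q,(R^{-1},t)}&&\text{for role names }R.&&\text{(E4)}
\end{aligned}$$

*Its remaining constraints are:*

- (I) *if $x_{t,q}=0$, then $y_{t,q,\lambda}=0$;*
- (P) *$\sum_t x_{t,0}>0$, and $\sum_{t\ni C}x_{t,0}>0$ for each $(\geqslant k\ C)\in T$ with $k\ge1$;*
- (B$_h$) *$\sum_{t\ni C}x_{t,0}\le hk$ for each $(\leqslant k\ C)\in T$.*

The system $\Sigma_1(T)$ can be written down in time $2^{O(n)}$.

**Lemma 4.2** If $T$ is consistent, then $\Sigma_1(T)$ is solvable. If $\Sigma_h(T)$ is solvable, then $\sigma(T)\le hM$.

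**Proof.** Take a model of $T$. For each element $a$, list one letter $(S,\text{type of }b)$ for every pair $(S,b)$ such that $b$ is an $S$-successor of $a$. Reading this finite or infinite list from state $0$ gives a monotone run, which stabilises in a state that fits the type of $a$. Among the runs of elements of type $t$, let $x_{t,q}$ count those that visit $q$, and $z_{t,q}$ those that stabilise in $q$. Let $y_{t,q,\lambda}$ count how often these runs read $\lambda$ in state $q$.

A run enters and leaves each state at most once, which gives (E1) and (E2). Both sides of (E4) count the $R$-edges from type $t$ to type $u$. The other constraints are immediate.

For the second claim, take a solution and place $x_{t,0}$ *tokens* of each type $t$ on state $0$. Process the states in order of increasing coordinate sum. By (E1), exactly $x_{t,q}$ tokens of type $t$ reach $q$. By (E2), we can divide them so that $z_{t,q}$ stay and, for each $\lambda$ with $q\lambda\ne q$, exactly $y_{t,q,\lambda}$ receive a copy of $\lambda$ and move to $q\lambda$. If $q\lambda=q$ and $y_{t,q,\lambda}>0$, we give $y_{t,q,\lambda}$ copies of $\lambda$ to one token of type $t$ that reaches $q$. Such a token exists by (I), and these copies concern only counters that have reached their maximum.

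By (E3), a token of type $t$ now holds at least $k_i$ letters $(S_i,u)$ with $D_i\in u$ iff $(\geqslant k_i\ S_i\ D_i)\in t$.

By (E4), we can pair off the copies of $(R,u)$ held by tokens of type $t$ with the copies of $(R^{-1},t)$ held by tokens of type $u$. Let $m_R(a,b)\in\mathbb N^*$ be the number of pairs whose $R$-letter is held by $a$ and whose $R^{-1}$-letter is held by $b$.

The domain of $\mathcal I$ consists of all $(a,j)$, where $a$ is a token and $j\in\mathbb Z_M$. Concept names are interpreted according to the type of $a$, and

$$R^{\mathcal I}=\{((a,j),(b,j+j'))\mid 0\le j'<\min(m_R(a,b),M)\}.$$

Among the copies of $b$, the element $(a,j)$ has exactly $\min(m_R(a,b),M)$ $R$-successors and $\min(m_R(b,a),M)$ $R$-predecessors. Truncating summands at $M$ does not affect whether a sum reaches $k_i\le M$. By induction on subconcepts, $(a,j)$ therefore has the type of $a$. Hence $\sharp C^{\mathcal I}=M\sum_{t\ni C}x_{t,0}$, and (P) and (B$_h$) give $\mathcal I\models T^{hM}$. ∎

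### 4.2 Refuting Integer Programs

By a *program* we mean a system $Ax\le b$ in $d$ variables, where $A$ has entries in $\{-1,0,1\}$ and $b$ is integral. The *denominator* of a rational vector $x$ is the least integer $h\ge1$ such that $hx$ is integral.

**Definition 4.3** *Let $\gamma$ be a nondecreasing function on the positive integers. A $\gamma$-*refuter *is a possibly nondeterministic algorithm with two properties. No run refutes a program that has an integer solution. If a program in $d$ variables has no solution of denominator at most $\gamma(d)$, then some run refutes it.*

Dadush et al. (2022) study the corresponding search problem. For $h\ge5(d+1)$, their algorithm finds a point of $\frac1h\mathbb Z^d$ in a convex set, or reports that the set has no integer point, in time $2^{O(d)}$. In our setting this time is doubly exponential, so we look for short certificates instead. We follow the dimension reduction of Lenstra (1983) and show that, under the promise, it never has to branch. Dual vectors as certificates for approximate lattice problems go back to Lagarias et al. (1990).

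The *width* of a compact set $K$ along $v$ is $\max_{x\in K}v\cdot x-\min_{x\in K}v\cdot x$.

**Theorem 4.4 (Flatness theorem; see (Barvinok, 2002), Section VII.8)** Let $\Lambda$ be a lattice spanning a Euclidean space $U$ of dimension $k\ge1$, and let $K\subseteq U$ be a convex body disjoint from $\Lambda$. Then $K$ has width at most $k^3$ along some nonzero $v\in U$ with $v\cdot\Lambda\subseteq\mathbb Z$.

**Lemma 4.5** There is a $2d^3$-refuter that runs in nondeterministic polynomial time.

**Proof.** A program with an integer solution has one of polynomial bit length (Schrijver, 1986, Section 17.1). We add corresponding upper and lower bounds on all variables, and may thus assume that $P=\{x\mid Ax\le b\}$ lies in a box of polynomial bit length.

A *certificate* is a sequence $(w_1,\beta_1),\dots,(w_r,\beta_r)$ in $\mathbb Z^d\times\mathbb Z$ such that, with $L_i=\{x\mid w_j\cdot x=\beta_j\text{ for all }j\le i\}$,

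- $|w_{i+1}\cdot x-\beta_{i+1}|<1$ for all $i<r$ and $x\in P\cap L_i$, and
- $P\cap L_r=\emptyset$.

Both conditions can be checked by linear programming. An integer point of $P$ would, by induction, lie in every $L_i$. So a certificate shows that there is no such point. The refuter guesses and checks a certificate.

Let $h=2d^3$, and assume that $P$ has no point of denominator at most $h$. We construct a certificate of polynomial size. Consider the bounded polyhedron

$$K=\{x\mid Ax\le b+\tfrac1{2h}\mathbf 1\}.$$

It contains the ball of radius $1/(2hd)$ around each point of $P$. It contains no point $x\in\frac1h\mathbb Z^d$, because for such a point $A(hx)\le hb+\frac12\mathbf 1$ implies $A(hx)\le hb$.

Suppose that $i$ pairs have been chosen, that $L_i$ has dimension $d-i$, and that it contains an integer point $z$. This holds for $i=0$. If $P\cap L_i=\emptyset$, we stop. Otherwise $i<d$, since $z\notin P$. Let $U=L_i-z$ and $\Lambda=U\cap\mathbb Z^d$. The set $h((K\cap L_i)-z)$ is a convex body in $U$ that misses $\Lambda$. By Theorem 4.4, there is a nonzero $v\in U$ with $v\cdot\Lambda\subseteq\mathbb Z$ such that

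$$K\cap L_i\text{ has width at most }d^3/h\le\tfrac12\text{ along }v.\tag{$*$}$$

After dividing $v$ by an integer, we may assume $v\cdot\Lambda=\mathbb Z$. As $K\cap L_i$ contains a ball of $L_i$ of radius $1/(2hd)$, $(*)$ implies $\|v\|\le hd$.

Since $\Lambda$ is a direct summand of $\mathbb Z^d$, there is $w\in\mathbb Z^d$ with $w\cdot x=v\cdot x$ for all $x\in U$. The difference $w-v$ lies in the span of $w_1,\dots,w_i$. Subtracting integer multiples of these vectors from $w$, we obtain such a vector $w_{i+1}$ with

$$\|w_{i+1}\|\le hd+\|w_1\|+\dots+\|w_i\|.$$

By induction, $\|w_{i+1}\|\le2^ihd$.

The values of $w_{i+1}\cdot x$ on $P\cap L_i$ form an interval of length at most $\frac12$. Let $\beta_{i+1}$ be an integer nearest to its midpoint. It meets the first condition on certificates, and it has polynomial bit length because $P$ lies in the box. Finally, $w_{i+1}\cdot\Lambda=\mathbb Z$ shows that $L_{i+1}$ has dimension $d-i-1$ and contains an integer point. The construction thus stops after at most $d$ steps. ∎

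### 4.3 Complexity Results

It remains to handle infinite values and the constraints (I) and (P). Let $d=2^{O(n)}$ be the number of variables of $\Sigma_1(T)$. Our procedure maintains sets $Z\subseteq F$ of variables known to be zero and finite, respectively. Initially, $Z$ is empty and $F$ consists of the variables in (B$_1$).

For $\xi\in F\setminus Z$, let $P_\xi$ be the following program in the variables $F$. It contains (B$_1$) and those equations all of whose variables lie in $F$. It also states that all variables are nonnegative, that those in $Z$ are zero, and that $\xi\ge1$.

The procedure makes passes through the following rules until a whole pass changes nothing.

1. If all variables on one side of an equation are in $F$, add those on the other side to $F$.
2. If $x_{t,q}\in Z$, add every $y_{t,q,\lambda}$ to $Z$ and to $F$.
3. For each $\xi\in F\setminus Z$, run a refuter on $P_\xi$. If it refutes $P_\xi$, add $\xi$ to $Z$.

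It then *rejects* $T$ if all variables of some constraint (P) are in $Z$. There are at most $2d+1$ passes.

**Lemma 4.6** With a $\gamma$-refuter, the procedure never rejects a consistent $T$, and it has a rejecting run whenever $\sigma(T)>Md\gamma(d)$.

**Proof.** The rules preserve the invariant that every solution of $\Sigma_1(T)$ is finite on $F$ and zero on $Z$. For rule 3, this is because a solution with $\xi>0$ restricts to an integer solution of $P_\xi$. By Lemma 4.2, a consistent $T$ is not rejected.

Now consider a run in which the refuter succeeds on every program that has no solution of denominator at most $\gamma(d)$. Suppose this run does not reject. For the final sets $F$ and $Z$, every $P_\xi$ has such a solution. Multiply each of these solutions by its denominator and add the results, an empty sum being the zero vector. Give all variables outside $F$ the value $\infty$.

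Exactly the variables in $Z$ are zero under this assignment. Hence (I) holds by rule 2, and (P) holds because the run does not reject. An equation whose variables lie in $F$ holds because it is homogeneous. By rule 1, every other equation has a variable outside $F$ on each side and reads $\infty=\infty$. Finally, we added at most $d$ vectors that satisfy (B$_{\gamma(d)}$). So $\Sigma_{d\gamma(d)}(T)$ is solvable, and Lemma 4.2 gives $\sigma(T)\le Md\gamma(d)$. ∎

**Theorem 4.7** There is a constant $c$ such that, for $\mathcal{ALCQI}$-$T_C$Boxes,

1. $2^{cn}$-consistency is in coNExpTime, and
2. $2^{2^{cn}}$-consistency is ExpTime-complete.

**Proof.** For (1), use the refuter of Lemma 4.5. The procedure runs in nondeterministic time $2^{O(n)}$, and $Md\cdot2d^3=2^{O(n)}$.

For (2), refute a program iff it has no rational solution. This takes deterministic polynomial time. By Cramer's rule, a solvable program has a solution whose denominator is $1$ or divides a nonzero subdeterminant of $A$, and so is at most $d!$. We thus have a $d!$-refuter, and $Md\cdot d!=2^{2^{O(n)}}$. ∎

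**Corollary 4.8** If $g(n)\ge2^{cn}$, then $g$-consistency of $\mathcal{ALCQI}$-$T_C$Boxes is not NExpTime-hard, unless NExpTime = coNExpTime.

## 5. Reasoning and Lattice Problems

Can coNExpTime be improved to ExpTime in Theorem 4.7? We do not settle this, but we show that it is a question about lattices. Del Pia (2026) obtains lattice hardness for a different promise version of integer programming that lies in NP and coNP, namely for polytopes of Chvátal rank one.

### 5.1 Expressing Shortest Vectors Using One Nominal

**Definition 5.1** *A* succinct lattice instance *consists of a number $\ell$ in unary and circuits that compute, for $N=2^\ell$, the signs and bits of a nonsingular integer $N\times N$ matrix $G$ with $|G_{ij}|<2^N$, and the bits of an integer $1\le r<2^{2N}$. Let $\lambda_1(G)$ be the minimum of $\|Gz\|_1$ over nonzero $z\in\mathbb Z^N$.*

Succinct GapSVP with factor $\kappa$ *is the problem of distinguishing $\lambda_1(G)\le r$ from $\lambda_1(G)>\kappa(m)\,r$, where $m$ is the size of the instance.*

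**Lemma 5.2** From a succinct lattice instance, one can compute in polynomial time a TBox $T$, consisting of general axioms and one nominal, such that $\sigma(T)=\lceil\lambda_1(G)/r\rceil$.

**Proof.** Succinct systems can express an inequality by adding a fresh variable to its smaller side. They can also express coefficients that have exponentially many bits, given by a circuit. Indeed, the equations

$$X^{(0)}=X,\qquad \bar X^{(j)}=X^{(j)},\qquad X^{(j+1)}=X^{(j)}+\bar X^{(j)}$$

force $X^{(j)}=2^jX$, and a multiple of $X$ is a sum of such variables. Both extensions cost only polynomial size.

Write $G=G^+-G^-$, where $G^\pm$ are the positive and negative parts, and let $W=2^{4N^2}$. For each $i<N$, take vectors $z_i^+,z_i^-,u_i^+,u_i^-$ of $N$ variables each. With $|\cdot|$ denoting the sum of the entries, and with root $X_0$, we require

$$\begin{gathered}
G^+z_i^++G^-z_i^-+u_i^-=G^-z_i^++G^+z_i^-+u_i^+,\\
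u_{ii}^-=0,\qquad |z_i^+|+|z_i^-|+|u_i^+|+|u_i^-|\le W u_{ii}^+,\\
X_0\le\sum_i\big(|u_i^+|+|u_i^-|\big)\le rX_0 .
\end{gathered}$$

Suppose $1\le X_0<\infty$. The last two lines make all these variables finite and force $u^+_{ii}>0$ for some $i$. Then $u_i^+-u_i^-=G(z_i^+-z_i^-)$ is a nonzero lattice vector of norm at most $rX_0$. Hence $X_0\ge\lceil\lambda_1(G)/r\rceil$.

Conversely, let $u=Gz$ be a shortest nonzero lattice vector, with its sign chosen so that some coordinate $i$ is positive. Comparison with a column of $G$ gives $\|u\|_1<N2^N$. By Cramer's rule,

$$\|z\|_1+\|u\|_1\le2N\cdot N!\,(N2^N)^N\le W.$$

Let $z_i^\pm$ and $u_i^\pm$ be the positive and negative parts of $z$ and $u$, and let all other vectors be zero. With $X_0=\lceil\lambda_1(G)/r\rceil$, this is a solution. Lemma 3.3 completes the proof. ∎

**Theorem 5.3** There is a polynomial $p$ such that, for every nondecreasing $g$, succinct GapSVP with factor $g(p(m))$ reduces to $g$-consistency of $\mathcal{ALCQI}$-$T_C$Boxes.

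**Proof.** Use Lemma 5.2, with $p(m)$ bounding the size of $T$. ∎

Thus, an ExpTime algorithm for any factor $2^{n^{O(1)}}$ would put succinct GapSVP, with some factor $2^{m^{O(1)}}$, into ExpTime. Known lattice algorithms give only a doubly exponential time bound for this problem.

### 5.2 Reasoning Using Short Vectors

**Theorem 5.4** Suppose that a deterministic quasi-polynomial time algorithm, given the Gram matrix of a lattice, finds a nonzero lattice vector whose Euclidean length is minimal up to a factor quasi-polynomial in the rank. Then, for some polynomial $p$, $2^{p(n)}$-consistency of $\mathcal{ALCQI}$-$T_C$Boxes is in ExpTime.

**Proof.** We may take the factor to be $\kappa(d)=2^{\lceil\log_2 2d\rceil^{a}}$ for an integer $a\ge1$. We carry out the construction of Lemma 4.5 deterministically, with $h=2d^3(d+1)^2\kappa(d)$.

At each step, compute $z$ and a basis of $\Lambda$. In the resulting coordinates, $K\cap L_i$ is a full-dimensional rational polytope, and the admissible vectors $v$ correspond to the nonzero integer vectors. In polynomial time, one can compute an ellipsoid that contains the polytope and that, when shrunk about its centre by the factor $(d+1)^2$, is contained in it (Grötschel et al., 1988, Section 4.6).

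The squared width of this ellipsoid along $v$ is a positive definite quadratic form in $v$. The assumed algorithm therefore finds a vector along which the width of $K\cap L_i$ is at most $(d+1)^2\kappa(d)$ times the minimum. If this width is at most $\frac12$, we continue as in Lemma 4.5, with the same size bounds. If it is larger, or if $z\in P$, we give up.

When $P$ has no point of denominator at most $h$, we have $z\notin P$ and the minimum width is at most $d^3/h$, so we never give up. This yields a deterministic $\gamma$-refuter for which both $\gamma$ and the running time are quasi-polynomial. Since $d=2^{O(n)}$ in Lemma 4.6, the claim follows. ∎

## 6. Reasoning without Inverse Roles

The reduction of Section 3 uses inverse roles to obtain bijections. For $\mathcal{ALCQ}$, we use two-prover games instead.

A *game* consists of circuits for functions $q_1,q_2:\{0,1\}^\ell\to\{0,1\}^\ell$ and for a predicate $\mathit{acc}(r,a_1,a_2)$ on $\ell$-bit strings. Its size is $\ell$ plus the number of gates. Its *value* is the maximum, over functions $f_1,f_2$, of the probability that $\mathit{acc}(r,f_1(q_1(r)),f_2(q_2(r)))$ holds for a uniformly random $r$.

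Every language in NExpTime reduces to games whose value is either $1$ or smaller than $1$ by an inverse polynomial (Babai et al., 1991; Fortnow et al., 1994). Parallel repetition (Raz, 1998; Holenstein, 2009) gives the following known consequence.

**Theorem 6.1** For every $L$ in NExpTime there is a polynomial $p$ with the following property. From a word $w$ and a number $k\ge1$ in unary, one can compute in polynomial time a game of size at most $k\,p(|w|)$ whose value is $1$ if $w\in L$, and less than $4^{-k}$ otherwise.

**Lemma 6.2** From a game of size $m$, one can compute in polynomial time an $\mathcal{ALCQ}$-$T_C$Box $T$ of size $O(m\log m)$ with the following properties. If the value is $1$, then $T$ is consistent. If $T^h$ is consistent, then the value is at least $h^{-2}$.

**Proof.** Concept names label each element with four $\ell$-bit strings $r,q,a_1,a_2$. Let $W_0,W_1,W_2$ be pairwise disjoint concepts. Using counters, gate definitions, and *copy* axioms as in Section 3.2, with a separate role for each kind of successor, we state the following for $j=1,2$.

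- $W_0$ is nonempty. Each of its instances satisfies $\mathit{acc}(r,a_1,a_2)$ and has a successor in $W_0$ in which $r$ is incremented modulo $2^\ell$.
- Each instance of $W_0$ with first string $r$ has a successor in $W_j$ with the same $a_j$ and with $q=q_j(r)$.
- Each instance of $W_j$ has a successor in $W_j$ with the same $q$ and $a_j$ in which $r$ is incremented modulo $2^\ell$.

Let $C$ describe the elements that, for some $j\in\{1,2\}$, belong to $W_j$ and satisfy $q=q_j(r)$. We add $(\leqslant2^{\ell+1}\ C)$.

Suppose $f_1,f_2$ always win. Take one instance of $W_0$ for each $r$, labelled with their answers. Take one instance of $W_j$ for each pair $(r,q)$, with $a_j=f_j(q)$. All required successors exist, and $C$ has exactly $2^{\ell+1}$ instances.

For the second property, we use the standard random choice from lists of answers. In a model of $T^h$, let $A_j(q)$ be the set of strings $a_j$ that occur together with $q$ on instances of $W_j$. Let $s_j(r)=\sharp A_j(q_j(r))$. By the first two items, $A_1(q_1(r))\times A_2(q_2(r))$ contains an accepted pair for every $r$. By the third,

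$$\sum_r\big(s_1(r)+s_2(r)\big)\le\sharp C^{\mathcal I}\le h2^{\ell+1}.$$

Choose each $f_j(q)$ independently and uniformly from $A_j(q)$, or arbitrarily if this set is empty. By the inequality of the means and by convexity, the expected probability of winning is at least

$$\mathbb E_r\frac1{s_1(r)s_2(r)}\ \ge\ \mathbb E_r\Big(\frac{s_1(r)+s_2(r)}2\Big)^{-2}\ \ge\ h^{-2}.\qquad∎$$

**Theorem 6.3** For every $0<\varepsilon<1$, $2^{n^{1-\varepsilon}}$-consistency of $\mathcal{ALCQ}$-$T_C$Boxes is NExpTime-complete, if numbers in cardinality restrictions are coded in binary.

**Proof.** Theorem 6.1 and Lemma 6.2 yield a TBox $T$ whose slack is $1$ if $w\in L$, and greater than $2^k$ otherwise. As in Theorem 3.5, taking $k$ to be a sufficiently high power of $|w|$ ensures $|T|^{1-\varepsilon}\le k$ for almost all $w$. ∎

With unary coding, even exact consistency is in ExpTime (Tobies, 2000). With binary coding, an exponential factor suffices to reach that class.

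**Theorem 6.4** $4^n$-consistency of $\mathcal{ALCQ}$-$T_C$Boxes is ExpTime-complete.

**Proof.** Suppose that some $T^h$ has a model, and pick an element $a_t$ of each type $t$ realised in it. Form an interpretation on the pairs $(t,j)$, where $t$ is realised and $1\le j\le M$. Concept names are interpreted according to $t$. If $a_t$ has $s$ $R$-successors of type $u$, give each $(t,j)$ the $R$-successors $(u,1),\dots,(u,\min(s,M))$.

Since there are no inverse roles, induction shows that $(t,j)$ has type $t$. All restrictions $(\leqslant0\ C)$ and $(\geqslant k\ C)$ of $T$ therefore hold, and the domain has at most $2^nM\le4^n$ elements. Thus $\sigma(T)>4^n$ implies $\sigma(T)=\infty$, and the algorithm of Theorem 4.7(2) applies. ∎

**Finite Models** All our results remain true if consistency and slack are defined using finite models only. The models constructed for positive instances are finite, and $\mathcal{ALC}$ with general axioms has the finite model property. Lemma 4.2 relates finite models to finite solutions, so for the upper bounds it suffices to start the procedure of Section 4.3 with all variables in $F$.

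## 7. Conclusion

The NExpTime-hardness of $\mathcal{ALCQI}$ with a nominal does not depend on the nominal having exactly one instance. It persists when $2^{n^{1-\varepsilon}}$ instances are tolerated. Unless NExpTime = coNExpTime, it disappears when $2^{cn}$ instances are tolerated. The two sources of hardness identified by Tobies (2000), inverse roles and binary coding, behave alike up to the first factor. At the second, $\mathcal{ALCQ}$ falls to ExpTime, while $\mathcal{ALCQI}$ still encodes approximate lattice problems of exponential dimension.

Some questions remain. We have not classified factors such as $2^{n/\log n}$. Theorems 5.3 and 5.4 are not exact converses, since the first concerns a succinct decision problem and the second a search problem. Finally, the spy-point technique for internalising axioms relies on an exact nominal, so our lower bound does not settle pure concept satisfiability with approximate nominals.
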